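# Word of Mouth in the White Space: The Worst-Case Reach of a Channel Recommendation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the social recommendation aided spectrum access mechanism of Chen, Gong, Yang and Zhang, a channel report goes only to the friends of its author. Those friends change channels, and their interferers react. We ask how far away this chain reaction keeps affecting users who receive no reports. We study the strong information mechanism, in which each slot's equilibrium is reached from the previous one by strictly improving switches, on unit disk interference graphs of maximum degree $\Delta$. The channels and a finite menu of contention probabilities are fixed. Let $r$ be the rank over the rationals of the numbers $\ln(1-p)$, with $p$ in the menu. We prove that the long-run gap between the realized and the forecast throughput of a friendless user is below any fixed $\epsilon>0$ beyond $O(\Delta^r\ln\Delta)$ hops from the users with friends. We also prove that the network makes $O(\Delta^{r-1})$ switches per change of a user's recommendation state in the long run, whatever its size. If one channel has enough memory and $\epsilon$ is small, both orders are attained by round-robin best response on explicit layouts in the plane. In this regime the menu $\{0.1,0.2,0.3\}$ has worst-case reach $\Theta(\Delta^3\ln\Delta)$, while the nearby menu $\{0.1,0.19,0.271\}$ has reach $\Theta(\Delta\ln\Delta)$.

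## I. Introduction

Chen, Gong, Yang and Zhang [1] proposed a distributed spectrum access (DSA) mechanism built on two graphs. Channel reports travel along a social graph, and contention takes place on an interference graph. In the strong information version, users convert their reports into idle probabilities. They then take turns playing best responses, starting from their current channels, until they reach a Nash equilibrium.

A user without friends seems to stand outside this system, since it values every channel at its stationary idle probability. However, its informed neighbors move onto channels that were just seen idle, and it moves away from them. It is thereby steered toward busy channels, and earns less than it forecasts. Its own moves steer its other neighbors in turn. A report that makes one hop in the social graph can thus make many hops in the interference graph.

How many hops? The finite improvement property shows that the chain reaction stops within each slot, but it does not say where. We show that the answer depends on the multiplicative relations among the probabilities $1-p_n$ with which users stay silent.

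### A. Summary of Main Contributions

Fix the channels and a finite menu of contention probabilities. Let $r$ be the dimension of the rational span of the numbers $\ln(1-p)$, with $p$ in the menu.

- *Exponential decay:* For arbitrary social graphs and positive user-specific rates, we bound the long-run switching rate and throughput forecast error of friendless users. The bound decays exponentially with distance from the users with friends, on the scale $O(\Delta^r)$ (Theorem 1).

- *Tight reach and overhead:* Under the memory condition (6), the largest distance at which a small fixed forecast error can persist is $\Theta(\Delta^r\ln\Delta)$. Under the same condition, the worst-case long-run number of switches per recommendation change is $\Theta(\Delta^{r-1})$ (Theorem 2 and Corollary 2).

- *Role of the assumptions:* If every user has its own contention probability, or if each slot's computation restarts from a fixed profile, one social link can affect every user on an arbitrarily long path (Section VI).

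### B. Related Work

Channel recommendation was introduced by Li [2] and developed in [3] and [1]. The stage game of [1] is the spatial Aloha game, whose potential function also appears in [4]. The analysis in [1] proves termination within a slot and measures the number of iterations by simulation. It does not study propagation across the network.

The closest work is by Babichenko and Tamuz [5]. For a fixed graphical potential game with bounded integer local potentials, on a graph of slow growth, they bound the number of moves of each player. They use a potential discounted by distance, a device also used for majority dynamics [6], and we borrow it. Their result concerns one improvement path and needs a minimum gain per move. Here the game changes forever, and real-valued rates allow arbitrarily small gains. We construct a surrogate payoff whose minimum gain is controlled by $r$, and show that the resulting bounds have the right order even for unit disk graphs.

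For node-weighted anti-coordination, Papp and Wattenhofer [7] prove exponential stabilization times with unrestricted weights. Our path example is one of their follower chains. Fotakis *et al.* [8] prove PLS-completeness, and compute approximate equilibria efficiently when the number of distinct weights is constant. Haeupler *et al.* [9] bound amortized local search under updates in the setting of the local lemma. To our knowledge, the range of a recurring perturbation and its dependence on rational rank have not been determined before.

Replacing real weights by small ones that preserve signs is classical [10], [11], and Lemma 1 adapts this idea. The loss of the uninformed user is a form of adverse selection, as in Rock's model of new share issues [12].

## II. System Model

We use the strong information model of [1].

### A. Physical Graph Model

There are $M\ge2$ channels. The state $S_m(t)$ of channel $m$ is $1$ (idle) or $-1$ (busy). The channels are independent Markov chains, with busy-to-idle probability $\lambda_m\in(0,1)$ and idle-to-busy probability $\mu_m\in(0,1)$. Put

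$$
\gamma_m=\frac{\lambda_m}{\lambda_m+\mu_m},\quad \rho_m=1-\lambda_m-\mu_m,\quad h=\max_m\Big|\ln\frac{1-\mu_m}{\lambda_m}\Big|,\quad \kappa=\max_m\frac{|\rho_m|}{1-\rho_m}.
$$

The users are finitely many points in the plane, and two users interfere if their distance is at most $\delta$. The interference graph has maximum degree at most $\Delta$, where $\Delta\ge2$. Its hop distance is denoted by $d$.

User $n$ has mean rate $B^n_m>0$ on channel $m$. It contends with probability $p_n$, taken from a finite menu $\mathcal P\subset(0,1)$. Its *weight* is $w_n=-\ln(1-p_n)$. The extreme menu values are $\underline p$ and $\bar p$, with weights $\underline w$ and $\bar w$.

**Definition 1.** The *rank* of the menu is $r=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{\ln(1-p):p\in\mathcal P\}$.

Given a channel profile $\boldsymbol a$, the *load* $\ell_n(m)$ is the total weight of the interferers of $n$ on channel $m$. None of them contends with probability $e^{-\ell_n(m)}$.

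### B. Social Graph Model

The social graph is an arbitrary undirected graph on the users. The recommendation state $\boldsymbol I_n(t)$ has entries $I^n_m(t)=S_m(t)$ if a friend of $n$ is on channel $m$ in slot $t$, and $I^n_m(t)=0$ otherwise. The user forecasts that channel $m$ will next be idle with probability $\theta_m(I^n_m(t))$, where

$$
\theta_m(1)=1-\mu_m,\qquad \theta_m(-1)=\lambda_m,\qquad \theta_m(0)=\gamma_m .
$$

Up to the constant $\ln p_n$, the logarithm of its forecast throughput on channel $m$ is

$$
f^t_n(m)-\ell_n(m),\qquad\text{where } f^t_n(m)=\ln\big(\theta_m(I^n_m(t))B^n_m\big). \tag{1}
$$

Since $\gamma_m$ lies between $\lambda_m$ and $1-\mu_m$, each $f^t_n(m)$ varies by at most $h$ over time.

### C. Spillover and Reach

At the end of slot $t$, the users start from $\boldsymbol a(t)$ and switch channels one at a time. Each switch strictly increases the mover's payoff (1), so an indifferent user stays. The Nash equilibrium at which this stops is $\boldsymbol a(t+1)$.

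Algorithm 1 of [1] uses best responses in round-robin order of IDs. We allow any rule for choosing the switches that is the same in every slot, possibly with fresh independent randomness. Then $(\boldsymbol a(t),\boldsymbol S(t))$ is a finite Markov chain, so the long-run averages $\langle X\rangle=\lim_{T\to\infty}\frac1T\sum_{t\le T}E[X(t)]$ used below exist.

Let $s_n$ be the long-run average number of switches of user $n$ per slot, including intermediate ones. Let $\nu_n$ be the long-run frequency of the event $\boldsymbol I_n(t)\ne\boldsymbol I_n(t-1)$. A friendless user has $\nu_n=0$.

Write $x^n_m(t)=\mathbf 1\{a_n(t)=m\}\,e^{-\ell_n(m)}$, with loads evaluated at $\boldsymbol a(t)$. The realized and forecast throughputs of a friendless user are

$$
R_n=p_n\sum_m B^n_m\big\langle \mathbf 1\{S_m=1\}\,x^n_m\big\rangle,\qquad \hat R_n=p_n\sum_m B^n_m\gamma_m\langle x^n_m\rangle .
$$

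**Definition 2.** The *spillover* at a friendless user $n$ is

$$
\varepsilon_n=\frac{|R_n-\hat R_n|}{p_n\max_m B^n_m}.
$$

In a network without social links, choices are independent of the channel states and every $\varepsilon_n$ is zero. Any spillover is therefore due to other users' recommendations.

**Definition 3.** Fix the channels and the menu. The *reach* $H(\Delta,\epsilon)$ is the supremum of the hop distance from a friendless user with $\varepsilon_n\ge\epsilon$ to the nearest user with a friend. The *switching overhead* $F(\Delta)$ is the supremum of $\sum_n s_n/\sum_n\nu_n$, where the denominator is positive. Both suprema range over all layouts of degree at most $\Delta$, social graphs, rates, assignments of menu values, initial profiles and switching rules.

Constants in $O$, $\Omega$ and $\Theta$ may depend on the channels and the menu.

## III. Reach of a Recommendation: The Upper Bound

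### A. Structural Property

We first replace (1) by a nearby payoff under which every switch gains a definite amount.

Let $\Lambda\subset\mathbb R$ be the additive group generated by the menu weights. For $x\in\Lambda$, let $\|x\|$ be the least number of terms needed to write $x$ as a sum of menu weights and their negatives. Every load difference $\ell_n(m')-\ell_n(m)$ has norm at most $\Delta$.

**Lemma 1.** *There is $c>0$, depending only on the ratios of the menu weights, such that for every integer $D\ge1$ some additive map $\phi:\Lambda\to\mathbb R$ satisfies:*

*(a) $\underline w/2\le\phi(w)\le\bar w$ for every menu weight $w$;*

*(b) $|\phi(x)-x|\le\bar w$ whenever $\|x\|\le D$;*

*(c) $\phi(x)\ge c\,\bar wD^{1-r}$ whenever $x>0$ and $\|x\|\le D$.*

From now on, take $D=M\Delta$ and put $g=c\,\bar wD^{1-r}/M$. Applying (a) and (c) to $\bar w$ gives $Mg\le\bar w$.

**Lemma 2.** *Every $f\in\mathbb R^M$ has a surrogate $\tilde f\in\mathbb R^M$ with $0\le\tilde f(m)-f(m)\le2\bar w$ for all $m$, such that for all $m\ne m'$ and $\|x\|\le\Delta$,*

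$$
f(m')-f(m)>x\quad\Longrightarrow\quad \tilde f(m')-\tilde f(m)\ge\phi(x)+g. \tag{2}
$$

Both lemmas are proved in the Appendix. Intuitively, there are about $\Delta^r$ load differences in an interval of length about $\Delta$. Some may be extremely close together. The map $\phi$ spreads them to a spacing of order $\Delta^{1-r}$ without changing their order.

### B. Exponential Decay

**Theorem 1.** *There are constants $C_1,C_2$, depending only on the ratios of the menu weights, with the following property. Put*

$$
\xi=C_1(M\Delta)^r,\qquad G=C_2(1+h/\bar w)M^r\Delta^{r-1}.
$$

*For every set $\mathcal A$ of users,*

$$
\sum_{n\in\mathcal A}s_n\le G\sum_j\nu_j\,e^{-d(j,\mathcal A)/\xi}. \tag{3}
$$

*If the users in $\mathcal A$ are friendless, then also*

$$
\sum_{n\in\mathcal A}\varepsilon_n\le\kappa G\sum_j\nu_j\,e^{-d(j,\mathcal A)/\xi}. \tag{4}
$$

*Proof.* Take $\xi=2\Delta\bar w/g=(2/c)(M\Delta)^r$, so that $\xi\ge1$. Put $\chi_n=e^{-d(n,\mathcal A)/\xi}$, with $e^{-\infty}=0$, and $v_n=\phi(w_n)$. Fix one surrogate for each vector $f$. Discounting by distance as in [5], define

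$$
\Psi_t(\boldsymbol a)=\sum_n\chi_nv_n\tilde f^t_n(a_n)-\sum_{\{n,k\}}\min(\chi_n,\chi_k)\,v_nv_k\,\mathbf 1\{a_n=a_k\},
$$

where the second sum runs over interference edges.

*Step 1: Switches raise $\Psi_t$.* Suppose that $n$ switches from $m$ to $m'$, and let $x=\ell_n(m')-\ell_n(m)$. Then $f^t_n(m')-f^t_n(m)>x$. If every edge at $n$ had coefficient $\chi_n$, then by (2) the change in $\Psi_t$ would be

$$
\chi_nv_n\big(\tilde f^t_n(m')-\tilde f^t_n(m)-\phi(x)\big)\ge\chi_nv_ng .
$$

For each neighbor $k$ we have $0\le\chi_n-\min(\chi_n,\chi_k)\le\chi_n/\xi$. The true coefficients therefore alter the change by at most $\Delta(\chi_n/\xi)v_n\bar w=\chi_nv_ng/2$. By Lemma 1(a), the switch raises $\Psi_t$ by at least $\chi_ng\underline w/4$.

*Step 2: Only recommendation changes lower it.* At a fixed profile, $\Psi_t$ and $\Psi_{t-1}$ differ only in the terms of users $j$ with $\boldsymbol I_j(t)\ne\boldsymbol I_j(t-1)$. By Lemma 2, each such term changes by at most $\chi_j\bar w(h+2\bar w)$. The quantity $\Psi_t(\boldsymbol a)$ takes finitely many values, so its long-run drift is zero. Hence

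$$
\frac{g\underline w}{4}\sum_n\chi_ns_n\le\bar w(h+2\bar w)\sum_j\chi_j\nu_j .
$$

Since $\chi_n=1$ on $\mathcal A$, substituting the value of $g$ gives (3).

*Step 3: Spillover requires movement.* Put $Z_m(t)=\mathbf 1\{S_m(t)=1\}-\gamma_m$. The profile $\boldsymbol a(t+1)$ is chosen before the channels move, so

$$
E[Z_m(t+1)x^n_m(t+1)]=\rho_mE[Z_m(t)x^n_m(t+1)].
$$

Subtracting $\rho_mE[Z_m(t)x^n_m(t)]$ and averaging over time gives

$$
(1-\rho_m)\langle Z_mx^n_m\rangle=\rho_m\big\langle Z_m(t)\big(x^n_m(t+1)-x^n_m(t)\big)\big\rangle .
$$

Since $|Z_m|\le1$, every friendless user satisfies

$$
\varepsilon_n\le\sum_m|\langle Z_mx^n_m\rangle|\le\kappa\sum_m\big\langle|x^n_m(t+1)-x^n_m(t)|\big\rangle. \tag{5}
$$

*Step 4: One switch has a bounded total effect.* A switch by $j$ changes its own vector $(x^j_m)_m$ by at most $2$ in $\ell_1$ norm. The only other vectors that change belong to its interferers on the two channels involved. For such a user $n$ the change is $p_jy_n$, where $y_n$ is the probability that no co-channel interferer of $n$ other than $j$ contends.

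On either channel, $\sum_np_ny_n$ is the expected number of interferers of $j$ that would win the contention if $j$ were absent. Simultaneous winners do not interfere with each other. There are at most five of them, because among any six points within $\delta$ of $j$, two are within $\delta$ of each other. The total change is therefore at most

$$
2+10\bar p/\underline p\le12\bar w/\underline w,
$$

where we used that $p/(-\ln(1-p))$ is decreasing.

Let $\mathcal A^+$ consist of $\mathcal A$ and its interferers. Summing (5) gives

$$
\sum_{n\in\mathcal A}\varepsilon_n\le12\kappa\,(\bar w/\underline w)\sum_{j\in\mathcal A^+}s_j .
$$

Apply (3) to $\mathcal A^+$, use $d(j,\mathcal A^+)\ge d(j,\mathcal A)-1$, and enlarge $C_2$. This proves (4). ∎

Steps 1 and 2 use no geometry, so (3) holds on every undirected interference graph.

**Corollary 1.** *We have $F(\Delta)=O(\Delta^{r-1})$, and $H(\Delta,\epsilon)=O\big(\Delta^r\ln(\Delta/\epsilon)\big)$ for $0<\epsilon\le1$.*

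*Proof.* The first bound is (3) with $\mathcal A$ the set of all users.

For the second, the users within $i$ hops of $n$ lie in $16i^2$ squares of side $\delta/2$. Each square holds a clique, and hence at most $\Delta+1$ users. If every user with a friend is at least $d_0\ge1$ hops from $n$, then (4) gives

$$
\varepsilon_n\le16\kappa G(\Delta+1)\sum_{i\ge d_0}i^2e^{-i/\xi}=O\big(G\Delta\,\xi^3e^{-d_0/(2\xi)}\big).
$$

Since $G\Delta\xi^3=O(\Delta^{4r})$, the claim follows. ∎

## IV. Reach of a Recommendation: The Lower Bound

Reports about memoryless channels change no forecast, so a lower bound needs some memory. We assume that channel 1 satisfies

$$
(1-\mu_1)(1-\underline p)^6>\lambda_1. \tag{6}
$$

This implies $\rho_1>0$. Put $\epsilon_0=\rho_1(1-\gamma_1)\min(\gamma_1,\gamma_2)$.

**Theorem 2.** *Assume (6). For every sufficiently large $\Delta$, there is a network of degree at most $\Delta$, with IDs and an initial profile, on which round-robin best response has the following properties.*

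*(a) Some friendless user $n$, at distance $\Omega(\Delta^r\ln\Delta)$ from every user with a friend, has $R_n=\big(1-\rho_1(1-\gamma_1)\big)\hat R_n$ and $\varepsilon_n=\epsilon_0$.*

*(b) $\sum_ns_n/\sum_n\nu_n=\Omega(\Delta^{r-1})$.*

**Corollary 2.** *Under (6), $F(\Delta)=\Theta(\Delta^{r-1})$, and $H(\Delta,\epsilon)=\Theta(\Delta^r\ln\Delta)$ for every fixed $\epsilon\in(0,\epsilon_0]$.*

The construction has three ingredients. First, a group of users follows the group before it if that group outweighs the group after it. Groups of $O(\Delta)$ users have $\Omega(\Delta^r)$ different weights, which gives a chain of that length. Second, a group placed close together also interferes with itself, and we cancel this effect with a mirror group. Third, merging three chains restores the weight lost along them. The plane has room for $\Omega(\ln\Delta)$ generations of mergers.

The rest of this section proves Theorem 2. We take $\delta=1$.

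### A. Rungs

A *rung* at column $x\in\mathbb Z$ and row $y\in\mathbb Z$ has center $o=(0.9x,\,0.3y)$. It consists of pairs of *twins*, and the two twins of a pair have equal weight. The $i$th pair is placed at

$$
o\pm\tfrac{1+\eta}{2}(\sin i\alpha,\ \cos i\alpha).
$$

Choose $\alpha>0$ so that $i\alpha\le0.01$ for all pairs used. Then choose $0<\eta\le0.01$ with $(1+\eta)\cos(\alpha/2)<1$.

The users form an upper and a lower *cluster*, within $0.01$ of the *anchors* $o\pm(0,\frac12)$. Upper user $i$ and lower user $i'$ are at distance $(1+\eta)\cos((i-i')\alpha/2)$. Thus **each user interferes with everyone in its rung except its twin.**

The upper cluster has sign $(-1)^x$, and the lower cluster has the opposite sign. Some rungs also have two *drivers* of weight $\underline w$. They lie on the line from $o$ to the positive anchor, at distances $0.490$ and $0.491$ from $o$. Drivers belong to the positive cluster and interfere with their whole rung.

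Distances between users of different rungs are within $0.02$ of the anchor distances. This gives three rules.

1. In adjacent columns, with rows differing by at most 1, the two upper clusters are completely joined, and so are the two lower clusters. There are no other edges. The relevant anchor distances are at most $0.95$ and at least $1.14$.
2. In the same column, with rows differing by exactly 6, the two facing clusters are completely joined, at anchor distance $0.8$. There are no other edges.
3. There are no edges between rungs in the same column at least 7 rows apart, in adjacent columns at least 6 rows apart, or at least two columns apart. Here the anchor distances are at least $1.1$.

Clusters joined under rule 1 or 2 are called *linked*. Linked clusters have opposite signs.

### B. The Network

Choose $r$ rationally independent menu weights $w^{(1)},\dots,w^{(r)}$ and a positive integer $q$. Put

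$$
L=q^r,\qquad b=\lceil rq\bar w/\underline w\rceil,\qquad u=b\underline w .
$$

The sums $\sum_in_iw^{(i)}$ with $1\le n_i\le q$ are distinct. List them as $u\ge z_1>\dots>z_L>0$. We use four components, making up multiples of $u$ from users of weight $\underline w$.

- A *ramp* is a sequence of rungs with $0,0,1,1,\dots,6b,6b$ pairs of weight $\underline w$. Ramp rungs have drivers, and no other rungs do.
- A *segment* is a sequence of $2L$ rungs with cluster weights
$$5u+z_1,\ \ 3u+z_1,\ \ 5u+z_2,\ \ 3u+z_2,\ \ \dots,\ \ 5u+z_L,\ \ 3u+z_L.$$
- A *junction* is one rung with cluster weight $5u$.
- The *probe* is one rung with a single pair.

Put $Y_k=7\cdot3^{k-1}$, and let $K$ be the largest integer with $Y_K\le2L$. We define blocks $\mathcal B_0,\dots,\mathcal B_K$, each with an *outlet* rung at $(0,0)$.

Block $\mathcal B_0$ is a ramp in consecutive columns of row 0, ending at its outlet. For $k\ge1$, block $\mathcal B_k$ consists of:

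- a junction at $(0,0)$, which is the outlet;
- a middle segment at $(-2L,0),\dots,(-1,0)$;
- two side segments at $(-i,\ \pm\min\{6+i,Y_k\})$, for $i=2L-1,\dots,0$;
- three translates of $\mathcal B_{k-1}$, with outlets at $(-2L-1,0)$ and $(-2L,\pm Y_k)$.

The network is $\mathcal B_K$ with the probe at $(1,0)$. Signs and drivers are assigned after all translations.

By induction, $\mathcal B_k$ lies in columns $x\le0$ and rows $|y|\le(Y_{k+1}-7)/2$. In column 0 it uses no rows other than $0$ and $\pm6$. The three translates inside $\mathcal B_k$ are therefore at least 7 rows apart.

Rules 1–3 now leave exactly the following links:

- between consecutive rungs of a ramp or segment;
- from each outlet to the segment or probe that follows it;
- from the last rungs of three segments to their junction.

Each junction cluster has two incoming links, one from the middle segment and one from a side segment. The links form a tree on the rungs, which we orient toward the probe.

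For a nonempty cluster, let $W^-$ and $W^+$ be the total weights of its upstream and downstream linked clusters.

**Lemma 3.** *Outside the ramps, $W^->W^+$. In the ramps, $W^-\ge W^+-\underline w$.*

*Proof.* At the first rung of a segment, $W^-\ge5u>3u+z_1=W^+$. At an interior rung, $W^--W^+=z_i-z_{i+1}>0$ for some $i$. At the last rung, $W^-=5u+z_L>5u\ge W^+$.

At a junction, $W^-=2(3u+z_L)>6u\ge W^+$. At the probe, $W^->0=W^+$.

At an interior ramp rung, the two linked clusters have the same sign, so both or neither contain drivers. Hence $W^+-W^-=\underline w$. The only nonempty cluster of the first ramp rung has $W^-=W^+=0$. At the last ramp rung, $W^-\ge6u\ge W^+$. ∎

Each cluster has at most $6b+2$ users and at most three links. The degree is therefore at most $5(6b+2)$. Take the largest $q$ for which this is at most $\Delta$. Then

$$
b=\Theta(\Delta),\qquad L=\Theta(\Delta^r),\qquad K=\Theta(\ln\Delta).
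$$

### C. Dynamics

Add one *recommender*, far from everyone else, with $\lambda_1B_1>B_m$ for all $m\ne1$. It starts on channel 1 and stays there. Its friends are the users in the positive clusters of the ramps, whom we call *listeners*. There are no other social links.

By (6), $\ln((1-\mu_1)/\lambda_1)>6\underline w$. We can therefore choose the listeners' rates so that

$$
f^t_n(1)-f^t_n(2)>3\underline w\ \text{ if }S_1(t)=1,\qquad f^t_n(1)-f^t_n(2)<-3\underline w\ \text{ if }S_1(t)=-1. \tag{7}
$$

Give the friendless users rates with $\gamma_1B^n_1=\gamma_2B^n_2$. Make all rates on channels $m\ge3$ smaller than those on channels 1 and 2, and so small that these channels are never best responses.

Assign IDs rung by rung, with upstream rungs first and the recommender last. Within a rung, drivers come first and twins have consecutive IDs.

Let $\boldsymbol a^+$ put the positive clusters on channel 1 and the negative clusters on channel 2. Let $\boldsymbol a^-$ do the reverse. The initial profile is $\boldsymbol a^+$.

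**Lemma 4.** *For every $t$, we have $\boldsymbol a(t+1)=\boldsymbol a^+$ if $S_1(t)=1$, and $\boldsymbol a(t+1)=\boldsymbol a^-$ otherwise.*

*Proof.* Assume inductively that $\boldsymbol a(t)\in\{\boldsymbol a^+,\boldsymbol a^-\}$, and call the claimed profile the *target*. Consider a rung user $n$ at its turn in the first round, and suppose that all lower IDs are on their target channels. Define its *margin* as the load on the other channel of $\{1,2\}$ minus the load on its target channel.

Every twin pair in its rung that does not contain $n$ comes entirely before or entirely after $n$. Such a pair has one member on each channel, and contributes zero to the margin. The twin of $n$ does not interfere with it. Upstream linked clusters contribute $W^-$, since they have the opposite sign and are on target. Downstream linked clusters contribute at least $-W^+$. Lemma 3 leaves three cases.

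- Outside the ramps, $n$ is friendless and its margin is at least $W^--W^+>0$.
- In a negative ramp cluster, $n$ is friendless and the two drivers add $2\underline w$. Its margin is at least $\underline w$.
- In a positive ramp cluster, the drivers subtract at most $2\underline w$. The margin is at least $-3\underline w$, which is outweighed by (7).

In each case the target channel is the unique best response. The first round therefore produces the target. The same inequalities hold when everyone is on target, so the target is a Nash equilibrium. ∎

*Proof of Theorem 2.* Let $n$ be the negative user of the probe. Its interferers are all positive, so it never collides, and $\hat R_n=p_n\gamma_1B^n_1$. By Lemma 4, it uses channel 1 exactly when that channel was just busy. Otherwise it uses channel 2, which is independent of channel 1. Since $\lambda_1=\gamma_1(1-\rho_1)$,

$$
R_n=p_n\big((1-\gamma_1)\lambda_1B^n_1+\gamma_1\gamma_2B^n_2\big)=\big(1-\rho_1(1-\gamma_1)\big)\hat R_n .
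$$

This gives $\varepsilon_n=\epsilon_0$. All ramps lie in columns $x\le-2LK$, and each hop changes the column by at most one. The distance to every user with a friend is thus at least $2LK=\Omega(\Delta^r\ln\Delta)$, which proves (a).

Every rung user switches whenever $S_1$ changes, which happens with frequency $2\gamma_1\mu_1$. The $3^K$ segments that follow the ramps contain $\Omega(3^KLb)$ users. Only $O(3^Kb^2)$ users have friends, and each has $\nu_n\le1$. The ratio in (b) is therefore $\Omega(L/b)=\Omega(\Delta^{r-1})$. ∎

## V. Further Discussions

*Choice of the menu.* A menu has rank one exactly when its elements have the form $1-(1-p)^j$, for one $p$ and positive integers $j$. For such a menu, the switching overhead is bounded independently of both the size and the density of the network. Under (6), Corollary 2 shows that no other fixed menu has this property.

*Light contention.* With a fixed menu, the dense clusters of Section IV are heavily congested, although the probe is not. The reach does not depend on this congestion. Suppose that all menu weights are divided by $\Delta$, so that every load is bounded by a constant. The weight ratios are unchanged, so $\xi$, $b$, $L$ and $K$ are unchanged, and $G$ grows by at most a factor $\Delta$. Condition (6) then holds for large $\Delta$ whenever $\rho_1>0$. The same proofs give reach $\Theta(\Delta^r\ln\Delta)$ for fixed $\epsilon\le\epsilon_0$.

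*Scope.* Theorem 1 bounds recurring effects. A one-time cascade may leave a distant user on a different channel forever, but its forecast is then still correct. Theorem 2 is a worst-case statement, and we make no claim about random layouts.

## VI. Numerical Examples

The following values are exact calculations. We take $\lambda_m=\mu_m=0.2$, as in the simulations of [1], so that $\gamma_m=0.5$, $\rho_m=0.6$ and $\epsilon_0=0.15$.

### A. Two Nearby Menus

The menu $\{0.1,0.2,0.3\}$ used in [1] has rank three. Indeed, if $0.9^i\,0.8^j\,0.7^k=1$ for integers $i,j,k$, then the primes 3 and 7 force $i=k=0$, and hence $j=0$. Condition (6) holds because $0.8\cdot0.9^6>0.42>0.2$. The reach is therefore $\Theta(\Delta^3\ln\Delta)$ for fixed $\epsilon\le0.15$, and the switching overhead is $\Theta(\Delta^2)$. The negative probe user receives 70% of its forecast.

The menu $\{0.1,0.19,0.271\}$ has silence probabilities $0.9$, $0.9^2$ and $0.9^3$, so its rank is one. Its reach is $\Theta(\Delta\ln\Delta)$, and its switching overhead is $\Theta(1)$.

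### B. One Social Link on a Path

Take two channels and a path of $N$ users with $0.3\ge p_1>\dots>p_N$. Each has equal rates on the two channels. User 1 is the only friend of a distant recommender that stays on channel 1.

Since $0.8\cdot0.7>0.5$ and $0.5\cdot0.7>0.2$, user 1 chooses channel 1 exactly after an idle report. Each later user avoids its predecessor, which outweighs its successor. There are no collisions. Odd users find their channel idle with probability $0.65$, and even users with probability $0.35$. Thus $\varepsilon_n=0.15$ for all $n\ge2$, and no decay bound holds uniformly over all menus.

Without the social link the path is still collision-free, and every idle probability is $0.5$. Let $N$ be even, give odd users rate 10 and even users rate 50, and let all $p_n$ approach $0.3$. The link then multiplies the throughput of the whole path by a factor approaching

$$
\frac{0.65\cdot10+0.35\cdot50}{0.5\cdot60}=0.8 .
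$$

Finally, set every $p_n=0.3$ and add a third channel of negligible rate. Suppose that each slot's computation restarts with everyone on channel 3. In the first round each user again avoids its predecessor, so $\varepsilon_n=0.15$ for all $n\ge2$. Theorem 1 therefore also depends on starting from the previous equilibrium.

## VII. Conclusion

For fixed channels and a fixed menu of rank $r$, recommendations cause a persistent forecast error of a given size only within $O(\Delta^r\ln\Delta)$ hops of the users with friends. They cause $O(\Delta^{r-1})$ switches per recommendation change in the long run. Both orders are exact on unit disk graphs under the memory condition (6), the first for errors up to $\epsilon_0$. We have not determined the sharp dependence on the number of channels, or on $\epsilon$ as $\epsilon\to0$ with $\Delta$ fixed.

## Appendix

### A. Proof of Lemma 1

The group $\Lambda$ is free abelian of rank $r$. Fix a basis, and let $[x]\in\mathbb Z^r$ be the coordinate vector of $x$. There is a constant $A\ge1$ such that every entry of $[x]$ has absolute value at most $A\|x\|$. Scaling all the weights does not affect $A$.

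Put $k=\lceil\bar w/\underline w\rceil$ and $D'=2D+k$. Consider the polyhedron

$$
\{v\in\mathbb R^r:\ v\cdot[x]\ge1\ \text{ for all }x\in\Lambda\text{ with }x>0\text{ and }\|x\|\le D'\}.
$$

It has finitely many constraints, and a large multiple of the vector of basis elements satisfies them all. The constraint vectors span $\mathbb R^r$, because they include those of the menu weights.

The polyhedron therefore has a vertex $v=Q^{-1}\mathbf 1$, where $Q$ is a nonsingular integer matrix with entries bounded by $AD'$. Cramer's rule and $|\det Q|\ge1$ give $|v_i|\le r!\,(AD')^{r-1}$. Define

$$
\phi(x)=\bar w\,\frac{v\cdot[x]}{v\cdot[\bar w]} .
$$

The denominator lies between $1$ and $rA\,r!\,(AD')^{r-1}$. Since $D'\le(k+2)D$, property (c) follows. Moreover, $\phi(\bar w)=\bar w$, and $\phi$ preserves the sign of every element of norm at most $D'$.

For a menu weight $w$, the elements $\bar w-w$ and $kw-\bar w$ are nonnegative and have norm at most $D'$. Hence $\bar w\ge\phi(w)\ge\bar w/k\ge\underline w/2$, which is (a).

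If $\|x\|\le D$, put $j=\lfloor x/\bar w\rfloor$, so that $|j|\le D$. The elements $x-j\bar w$ and $(j+1)\bar w-x$ are nonnegative and have norm at most $2D+1\le D'$. Thus both $x$ and $\phi(x)$ lie in $[j\bar w,(j+1)\bar w]$, which gives (b). ∎

### B. Proof of Lemma 2

We use the standard longest-path solution of a system of difference constraints. Form a finite directed multigraph on the channels. For each $m\ne m'$ and each $x$ with $\|x\|\le\Delta$ and $x<f(m')-f(m)$, draw an arc from $m$ to $m'$ with label $x$ and length $\phi(x)+g$.

A simple cycle has at most $M$ arcs. Its labels sum to a negative element $X$ with $\|X\|\le M\Delta=D$. Lemma 1(c) gives $\phi(X)\le-Mg$, so the cycle has nonpositive length.

Let $\tilde f(m)$ be the maximum of $f(m_0)+\text{length}$ over all walks from any channel $m_0$ to $m$, including the empty walk. Since no cycle has positive length, the maximum is attained by a simple path. Extending a walk by one arc proves (2), and the empty walk shows that $\tilde f(m)\ge f(m)$.

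On a simple path from $m_0$ to $m$, the labels sum to some $X\le f(m)-f(m_0)$ with $\|X\|\le D$. For a maximizing path, Lemma 1(b) and $Mg\le\bar w$ give

$$
\tilde f(m)\le f(m_0)+\phi(X)+Mg\le f(m_0)+X+2\bar w\le f(m)+2\bar w .
$$

This completes the proof. ∎

## References

[1] X. Chen, X. Gong, L. Yang, and J. Zhang, "Amazon in the white space: Social recommendation aided distributed spectrum access," arXiv:1606.06257, 2016.

[2] H. Li, "Customer reviews in spectrum: Recommendation system in cognitive radio networks," in *Proc. IEEE DySPAN*, 2010.

[3] X. Chen, J. Huang, and H. Li, "Adaptive channel recommendation for opportunistic spectrum access," arXiv:1102.4728, 2011.

[4] X. Chen and J. Huang, "Spatial spectrum access game," arXiv:1405.3860, 2014.

[5] Y. Babichenko and O. Tamuz, "Graphical potential games," *Journal of Economic Theory*, 2016. arXiv:1405.1481.

[6] Y. Ginosar and R. Holzman, "The majority action on infinite graphs: Strings and puppets," *Discrete Mathematics*, 2000.

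[7] P. A. Papp and R. Wattenhofer, "Stabilization time in weighted minority processes," in *Proc. STACS*, 2019. arXiv:1902.01228.

[8] D. Fotakis, V. Kandiros, T. Lianeas, N. Mouzakis, P. Patsilinakos, and S. Skoulakis, "Node Max-Cut and computing equilibria in linear weighted congestion games," arXiv:1911.08704, 2019.

[9] B. Haeupler, S. Mitrović, S. Ramachandran, W.-H. Sheu, and R. Tarjan, "Dynamic construction of the Lovász local lemma," arXiv:2604.20836, 2026.

[10] S. Muroga, I. Toda, and S. Takasu, "Theory of majority decision elements," *Journal of the Franklin Institute*, 1961.

[11] A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization," *Combinatorica*, 1987.

[12] K. Rock, "Why new issues are underpriced," *Journal of Financial Economics*, 1986.
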